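# The Fairness Ratio of Deterministic Tournament Rules: Lower Bounds and a Threshold Near $\sqrt m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much ordinal information a deterministic social choice rule needs in order to be fair when agent costs come from an unknown metric. The fairness ratio of Goel, Krishnaswamy and Munagala is the worst-case factor by which a rule approximates the sum of the $h$ largest costs, simultaneously for all $h$. With full rankings its optimal value is 3, as for the total cost. A $k$-tournament rule sees only how many agents order each set of at most $k$ alternatives in each way. For the total cost, a constant $k$ is known to suffice for distortion $3+\varepsilon$.

We show that fairness needs far more. With $m$ alternatives and an unrestricted number of agents, every deterministic $k$-tournament rule with $k\le c_\varepsilon\sqrt m$ has fairness ratio at least $4-\varepsilon$. Conversely, $k=O(\sqrt{m\log(m/\varepsilon)})$ suffices for $3+\varepsilon$. For $k=2$ we give a polynomial-time deterministic rule with fairness ratio at most $83/19<4.37$, improving on the ratio 5 of Copeland. Finally, for every fixed $k\geq 2$, we determine exactly which guarantees of the following form deterministic $k$-tournament rules can give: for every $t$, at most $\gamma$ times as many agents pay more than $\beta t$ for the winner as pay more than $t$ for any other alternative.

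## 1 Introduction

A social choice rule turns the rankings of many agents into one decision. In the metric distortion framework [1], the rankings are induced by distances in an unknown metric space. The *distortion* of a rule is the worst-case ratio between the total cost of its winner and that of the best alternative.

Total cost says little about the agents who are worst off. Goel, Krishnaswamy and Munagala [8] therefore introduced the *fairness ratio*, which requires one winner to approximate the sum of the $h$ largest costs for every $h$ at once. A bound on this ratio carries over to all monotone symmetric norms, and to a broad class of convex objectives [8, 9]. They proved that Copeland has fairness ratio 5, equal to its distortion. The best deterministic rules behave in the same way, with both quantities equal to 3 [6, 13]. These results suggest that fairness costs nothing extra.

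The same paper asked how well a rule can do using only the weighted tournament, that is, the pairwise vote counts. It conjectured that distortion below 5 is impossible for deterministic rules. This was disproved in [17], and the optimal distortion is now known to lie between $3.1828$ and $1+2\sqrt2\approx3.83$ [15]. Comparing slightly larger sets closes most of the remaining gap. Deterministic *$k$-tournament rules*, which see the aggregate rankings of each set of $k$ alternatives, achieve distortion $3+\tilde O(k^{-1/4})$ however many alternatives there are [4].

It is natural to expect these guarantees to extend to the fairness ratio. We show that they cannot. No constant $k$ brings the fairness ratio below 4. The size of the comparisons must grow like the square root of the number of alternatives.

**Warm-up example.** There are three alternatives $a,b,o$ and $N$ agents.

- One agent has the ranking $a\succ o\succ b$ and costs $2,2,2$.
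- Four agents have the ranking $o\succ b\succ a$ and costs $1,3,5$.
- The remaining agents have the ranking $o\succ a\succ b$ and costs $1,3,3$.

These costs come from a metric (Lemma 2). The ratio of the total costs of $a$ and $o$ is $(3N+7)/(N+1)$, which tends to 3. For the four largest costs, the ratio is $20/5=4$ for every $N$. The fairness ratio thus depends on the relative sizes of two minorities, however small both are.

No sensible rule would choose $a$ here. In our lower bound, however, every alternative is in essentially the position of $a$ in one of several instances that the rule cannot tell apart.

### 1.1 Our contributions

Throughout, $m$ is the number of alternatives, and the number of agents is unrestricted.

**The size of comparisons needed for fairness.** Our first two results locate a threshold, up to a factor of $\sqrt{\log m}$.

**Result 1 (Theorem 1).** For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that every deterministic $k$-tournament rule with $2\le k\le c_\varepsilon\sqrt m$ has fairness ratio at least $4-\varepsilon$.

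**Result 2 (Theorem 2).** For every $\varepsilon\in(0,1)$, some deterministic $k$-tournament rule with $k=O(\sqrt{m\log(m/\varepsilon)})$ has fairness ratio at most $3+\varepsilon$.

Since $4>1+2\sqrt2$, the optimal fairness ratio of deterministic weighted-tournament rules is strictly larger than their optimal distortion.

**A fairer weighted-tournament rule.** Pairwise comparisons already come within ten percent of the lower bound of 4. We know of no earlier deterministic weighted-tournament rule with a proven fairness ratio below 5.

**Result 3 (Theorem 3).** A polynomial-time deterministic weighted-tournament rule has fairness ratio at most $83/19$.

**An exact trade-off for tails.** Say that a rule has a *$(\beta,\gamma)$ tail guarantee* if, for every alternative $o$ and every $t\geq0$, the number of agents who pay more than $\beta t$ for the winner is at most $\gamma$ times the number who pay more than $t$ for $o$. With full rankings, $(3,2)$ is achievable and is optimal in both coordinates. With comparisons of bounded size, one of the two coordinates must rise to 5.

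**Result 4 (Theorem 4).** Fix $k\ge2$. Some deterministic $k$-tournament rule has a $(\beta,\gamma)$ tail guarantee for all $m$ if and only if $\beta\ge3$, $\gamma\ge2$ and $\max\{\beta,\gamma\}\ge5$.

### 1.2 Related Literature

The fairness ratio of any rule exceeds its distortion by at most 2 [7]. This gives no upper bound below 5 for deterministic rules. Individual percentiles of the cost have been studied for deterministic rules in [1] and for randomized rules in [12]. Among randomized weighted-tournament rules, the optimal expected distortion is 3 [5, 8].

Our pairwise rule descends from the weighted uncovered set of Munagala and Wang [17]. Charikar, Ramakrishnan, Tan and Wang [4] and Lin and Wang [15] refine that idea by comparing tournament weights across cuts of the set of alternatives. We need such a comparison at every scale at once. Our analysis uses the description of worst-case metrics through distances to the optimum, due to [3, 5]. Metrics with costs 1, 3 and 5 already appear in the lower bound for Ranked Pairs in [8].

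Halpern, Hossain and Tucker-Foltz [10] show that comparisons of fewer than $m$ alternatives cannot determine the plurality winner. The scale $\sqrt m$ in our approximate setting comes from polynomial approximation of the AND function [2, 11, 16, 18]. Lemma 4 uses the familiar device of interpolating at squares, as in Špalek's dual polynomial [19]. The rule behind Result 2 combines polynomial approximation with the partial veto process of Kizilkaya and Kempe [13, 14].

## 2 Preliminaries

### 2.1 Social choice rules

Let $\mathcal V$ be a set of $N$ agents and $\mathcal C$ a set of $m$ alternatives. An *instance* $\sigma$ gives each agent $v$ a strict ranking $\succ_v$ of $\mathcal C$. We write $a\succeq_v b$ if $a\succ_v b$ or $a=b$. A deterministic rule $f$ maps each instance to an alternative. Unless stated otherwise, probabilities and expectations refer to a uniformly random agent.

### 2.2 Tournament and $k$-tournament rules

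Let $w(a,b)=\Pr[a\succ_v b]$, so that $w(a,a)=0$. An agent who prefers $a$ to $c$ prefers $a$ to $b$ or $b$ to $c$. Hence
$$w(a,c)\le w(a,b)+w(b,c).\tag{1}$$

The *$k$-marginals* of an instance record, for each set of at most $k$ alternatives and each ordering of that set, the number of agents who order it in that way. A *$k$-tournament rule* [4] depends only on the $k$-marginals. Weighted-tournament rules are the case $k=2$. They are $k$-tournament rules for every $k\ge 2$.

### 2.3 Metric costs

Costs are given by a metric $d$ on $\mathcal V\cup\mathcal C$, in which distinct points may be at distance zero. It is *consistent* with $\sigma$ if $a\succ_v b$ implies $d(v,a)\le d(v,b)$. By [8, Lemma 1], a nonnegative function on $\mathcal V\times\mathcal C$ extends to a metric whenever
$$d(v,c)\le d(v,c')+d(v',c')+d(v',c)\quad\text{for all }v,v',c,c'.\tag{2}$$

### 2.4 Fairness

For $y:\mathcal V\to\mathbb R_{\ge0}$ and $\alpha\in(0,1]$, define
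$$\phi_\alpha(y)=\int_0^\infty\min\{\alpha,\Pr[y_v>t]\}\,dt .$$
If $\alpha N$ is an integer, this is $1/N$ times the sum of the $\alpha N$ largest entries of $y$. The *fairness ratio* of $f$ is the least $D$ such that
$$\phi_\alpha\big(d(\cdot,f(\sigma))\big)\le D\,\phi_\alpha\big(d(\cdot,o)\big)$$
for all instances $\sigma$, consistent metrics $d$, alternatives $o$, and $\alpha\in\{1/N,\dots,1\}$.

To compare a winner $a$ with an alternative $o$ under a consistent metric, we write
$$x_c=d(c,o),\qquad Y_v=2d(v,o),\qquad Z_v=\max\{0,\,d(v,a)-d(v,o)\},\qquad Q(t)=\Pr[Y_v>t].$$

**Lemma 1.**

1. If $b\succeq_v c$, then $Y_v\ge x_b-x_c$.
2. If $a\succeq_v c$, then $Z_v\le x_c$.
3. If $\alpha N$ is an integer and $\phi_\alpha(Z)\le\lambda\phi_\alpha(Y)$, then $\phi_\alpha(d(\cdot,a))\le(1+2\lambda)\,\phi_\alpha(d(\cdot,o))$.

*Proof.* For the first claim, $x_b\le d(v,b)+d(v,o)\le d(v,c)+d(v,o)\le x_c+2d(v,o)$. For the second, $d(v,a)\le d(v,c)\le d(v,o)+x_c$. The third holds because $d(\cdot,a)\le d(\cdot,o)+Z$ and a sum of largest entries is monotone, homogeneous and subadditive. ∎

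## 3 Lower bounds on the fairness ratio

**Theorem 1.** For every $\varepsilon\in(0,1)$ there is a constant $K_\varepsilon$ with the following property. If $k\ge2$ and $m\ge K_\varepsilon k^2$, then every deterministic $k$-tournament rule on $m$ alternatives has fairness ratio at least $4-\varepsilon$.

We first isolate the structure of the warm-up example. Given an instance, a set $J\subseteq\mathcal C$, and alternatives $a\in J$ and $o\notin J$, let
$$R=\{v: j\succ_v o\text{ for some }j\in J\},$$
$$L=\{v\notin R:\text{ every alternative that }v\text{ ranks below }a\text{ lies in }J\}.$$

**Lemma 2.** For every $z\ge2$ there is a consistent metric in which agents in $R$ have cost $z$ for every alternative, agents outside $R$ have cost 1 for $o$, and agents in $L$ have cost 5 for $a$.

*Proof.* For $v\in R$ set $d(v,\cdot)=z$. For $v\notin R$ set
$$d(v,c)=\begin{cases}1&\text{if }c\succeq_v o,\\ 5&\text{if }c\text{ and all alternatives that }v\text{ ranks below }c\text{ lie in }J,\\ 3&\text{otherwise.}\end{cases}$$
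These costs are nondecreasing down each ranking, and all of them are at least 1. So (2) is immediate unless $v\notin R$ and $d(v,c)=5$, in which case $c\in J$.

In that case, if $v'\in R$, the right side of (2) is at least $1+2z\ge5$. If $v'\notin R$, then $o\succ_{v'}c$, so $d(v',c)\ge3$ and the right side is again at least 5. ∎

We want $|L|$ to be almost $4|R|$, whichever alternative wins. The construction has two ingredients: a weighted tree that supplies the factor 4, and a pair of distributions that hides $L$ from the rule.

### 3.1 Heavy trees

Consider a finite ordered forest in which each node $b$ has a positive rational *mass* $\mu(b)$. List the nodes in post-order, with the trees taken from left to right. The subtree $T(b)$ rooted at $b$ then occupies consecutive positions ending at $b$. Let $\mathrm{prev}(b)$ be the node immediately before $T(b)$, if there is one.

Call the forest *$\rho$-heavy* if every node $b$ satisfies
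$$\mu(\mathrm{prev}(b))+\sum_{c\text{ a child of }b}\mu(c)\ \ge\ \rho\,\mu(b),\tag{3}$$
where the first term is read as 1 if $\mathrm{prev}(b)$ does not exist.

**Example.** Take nodes $1,2,3,4$ with masses $\frac12,\frac34,\frac14,1$. Let node 1 be the child of node 2, and let nodes 2 and 3 be the children of node 4. This tree is 2-heavy and its root has mass 1.

**Lemma 3.** For every rational $\rho\in(1,4)$ there is a $\rho$-heavy tree whose root has mass 1.

*Proof.* Suppose not. Lowering the mass of the root of a single tree preserves (3). So every $\rho$-heavy tree has root mass below 1. Let $r^*\le1$ be the supremum of these root masses.

Define the *value* of a forest to be 1 plus the sum of the masses of its roots. The empty forest is $\rho$-heavy and has value 1. Let $H^*$ be the supremum of the values of $\rho$-heavy forests. We use two operations.

First, take a $\rho$-heavy forest of value $H$ and join its roots under a new root of mass $H/\rho$. The result is a $\rho$-heavy tree. Hence $r^*\ge H^*/\rho$, and in particular $H^*$ is finite.

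Second, take a $\rho$-heavy tree with root mass $r$. To its right, place a $\rho$-heavy forest of value $H$ with all masses multiplied by $r$. The nodes of that forest for which $\mathrm{prev}$ did not exist now have the root of the tree, of mass $r$, in that role. So the result is $\rho$-heavy, and its value is $1+r+r(H-1)=1+rH$.

Taking suprema gives
$$H^*\ \ge\ 1+r^*H^*\ \ge\ 1+\frac{(H^*)^2}{\rho}\ >\ 1+\frac{(H^*)^2}{4}\ \ge\ H^*,$$
a contradiction. ∎

### 3.2 Two distributions with equal moments

**Lemma 4.** Let $\eta\in(0,1)$, $k\ge1$ and $U=\lceil7/\eta\rceil k^2$. There are distributions $\nu$ and $\nu'$ on $\{0,1,\dots,U\}$, with rational probabilities, such that $\nu(0)=0$, $\nu'(0)\ge1-\eta$, and every polynomial of degree at most $k$ has the same expectation under both.

*Proof.* Put $u=\lceil7/\eta\rceil$. Lagrange interpolation at the $k+1$ points $1,u,4u,\dots,k^2u$ gives rational numbers $\ell_0,\dots,\ell_k$ such that
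$$P(0)=\ell_0P(1)+\sum_{i=1}^k\ell_iP(ui^2)$$
for every polynomial $P$ of degree at most $k$. Here $\ell_0=\prod_{j=1}^k\frac{uj^2}{uj^2-1}>0$. For $i\ge1$,
$$|\ell_i|=\frac1{ui^2-1}\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac1{ui^2-1}\cdot\frac{2\,(k!)^2}{(k-i)!\,(k+i)!}\le\frac4{ui^2}.$$
So the negative coefficients have total absolute value $S\le7/u\le\eta$.

Move the negative terms to the left side. Taking $P\equiv1$ shows that the coefficients on each side now sum to $1+S$. After division by $1+S$, the left side defines $\nu'$ and the right side defines $\nu$. Finally, $\nu'(0)=1/(1+S)\ge1-\eta$. ∎

### 3.3 Indistinguishable instances

**Lemma 5.** For every $\varepsilon\in(0,1)$ there is $K_\varepsilon$ such that the following holds for $k\ge2$ and $m\ge K_\varepsilon k^2$. For every deterministic $k$-tournament rule $f$ on $m$ alternatives, there are an instance $\sigma$, a set $J$ containing $a=f(\sigma)$, and an alternative $o\notin J$, for which $L\neq\emptyset$ and $|L|\ge(4-\varepsilon)|R|$.

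*Proof.* Choose rationals $\rho\in(1,4)$ and $\eta\in(0,\frac12)$ with $\rho(1-\eta)^2/(1+\eta)\ge4-\varepsilon$. Take a tree from Lemma 3, and let $W\ge1$ be its total mass. Take $U,\nu,\nu'$ from Lemma 4, and let $M=\lceil UW/\eta\rceil\ge2$.

*Alternatives.* Arrange $M$ copies of the tree around a circle, each in post-order. We call the copies *blocks* and number them modulo $M$. Write $b+1$ for the node after $b$ on the circle.

The tree depends only on $\varepsilon$, so there are at most $K_\varepsilon k^2$ nodes for a suitable $K_\varepsilon$. Each node is an alternative. We add dummy alternatives to reach $m$. Every agent ranks the dummies last, in a fixed order.

If $\mathrm{prev}(b)$ does not exist within the block of $b$, define it to be the root of the preceding block. That root has mass 1, so (3) still holds.

*Intervals.* For a node $c$ that is not a root, let $I_c$ be the set of nodes from $c+1$ up to and including the parent of $c$. For a root $c$, let $I_c$ be the whole next block. Each interval lies within one block. The masses $\mu(c)$ of the intervals $I_c$ lying in a given block sum to $W$. We need two facts about any node $b$.

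**(F1)** If $c$ is a child of $b$ or $c=\mathrm{prev}(b)$, then $b\in I_c$, and the nodes of $I_c$ before $b$ lie in $T(b)$.

This is clear for a child. If $c=\mathrm{prev}(b)$, then $T(b)$ runs from $c+1$ to $b$, so we only need $b\in I_c$. This is immediate if $c$ is a root. Otherwise the parent of $c$ comes after $c$ and lies outside $T(b)$, so it comes after $b$.

**(F2)** If $I_c$ contains $b+1$ but does not contain all of $T(b)$, then $c=b$.

If $b$ is a root, then $b+1$ is the first node of its block, and only $I_b$ contains it. Otherwise $b+1$ and $T(b)$ lie in the same block, and the hypothesis forces $c\in T(b)$. If $c\ne b$, its parent also lies in $T(b)$, so $I_c$ ends before $b+1$, a contradiction.

*Rankings.* A *configuration* consists of a start block and, in each block, at most one *dropped* interval. It determines a ranking of the nodes in two steps.

1. List the nodes around the circle, beginning with the first node of the start block. Rank later nodes above earlier ones.
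2. Move all dropped nodes below all other nodes, keeping their relative order.

For an integer $0\le\tau\le U$, let $\mathcal D_\tau$ be the following distribution over configurations. The start block is uniform. Independently, each block drops its interval $I_c$ with probability $\tau\mu(c)/(UW)$, and drops nothing with probability $1-\tau/U$.

Let $\mathcal D_{n,\tau}$ be the same distribution, except that block $n$ always drops an interval, choosing $I_c$ with probability $\mu(c)/W$. Then $\mathcal D_\tau\ge(\tau/U)\mathcal D_{n,\tau}$ pointwise.

Let $\bar\tau=\big(\sum_{\tau\ge1}\nu(\tau)/\tau\big)^{-1}\ge1$, and define
$$\mathcal D=\sum_{\tau\ge1}\frac{\bar\tau\,\nu(\tau)}{\tau}\,\mathcal D_\tau,\qquad \mathcal D^{(n)}=\mathcal D+\frac{\bar\tau}U\sum_{\tau\ge0}\big(\nu'(\tau)-\nu(\tau)\big)\mathcal D_{n,\tau}.$$
Both have total mass 1. Since $\mathcal D\ge(\bar\tau/U)\sum_\tau\nu(\tau)\mathcal D_{n,\tau}$, each $\mathcal D^{(n)}$ is a probability distribution, and
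$$\mathcal D^{(n)}\ \ge\ \frac{\bar\tau}U(1-\eta)\,\mathcal D_{n,0}.\tag{4}$$

Consider an event determined by the start block and by the drops in at most $k$ given blocks. Its probability under $\mathcal D_{n,\tau}$ is a polynomial in $\tau$ of degree at most $k$. By Lemma 4, it has the same probability under $\mathcal D^{(n)}$ as under $\mathcal D$. This has two consequences.

- The order of any $k$ alternatives has the same distribution under every $\mathcal D^{(n)}$.
- Under every $\mathcal D^{(n)}$, each interval $I_c$ is dropped with probability $\delta\mu(c)$, where $\delta=\bar\tau/(UW)$.

All these probabilities are rational. Taking a common denominator $N$, we realize the $\mathcal D^{(n)}$ as instances $\sigma^{(n)}$ with $N$ agents each. They have the same $k$-marginals, so $f$ chooses the same alternative $a$ in all of them.

*The sets $L$ and $R$.* If $a$ is a dummy, let $J$ be the set of dummies and let $o$ be any node. Then $R=\emptyset$ and $L=\mathcal V$, and we are done.

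Otherwise let $n$ be the block of $a$. Use the instance $\sigma^{(n)}$, let $o=a+1$, and let $J$ consist of $T(a)$ and the dummies.

After step 1, $o$ is above all of $T(a)$, unless $a$ is a root and the start block is $n+1$. By (F2), step 2 can move $o$ below a member of $T(a)$ only if $I_a$ is dropped. Roots have mass 1, and $1/M\le\eta\delta$. Therefore
$$\Pr[R]\le(1+\eta)\,\delta\mu(a).$$

Under $\mathcal D_{n,0}$, exactly one interval is dropped. By (3), with probability at least $\rho\mu(a)/W$ it is an interval $I_c$ with $c$ a child of $a$ or $c=\mathrm{prev}(a)$. Independently, the start block differs from $n+1$ with probability $1-1/M\ge1-\eta$.

When both events occur, the agent is outside $R$, since $I_a$ is not dropped. By (F1), she ranks only members of $J$ below $a$. So she lies in $L$, and (4) gives
$$\Pr[L]\ge(1-\eta)^2\rho\,\delta\mu(a)>0.$$
By the choice of $\rho$ and $\eta$, we have $|L|\ge(4-\varepsilon)|R|$. ∎

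*Proof of Theorem 1.* Take the instance from Lemma 5 and the metric from Lemma 2 with $z=2$. The $|L|$ largest costs for $a$ sum to $5|L|$. Those for $o$ sum to at most $|L|+|R|$. The ratio is at least $5(4-\varepsilon)/(5-\varepsilon)\ge4-\varepsilon$. ∎

The bound also applies to randomized $k$-tournament rules if we require the guarantee for convex costs from [8, Theorem 1] in expectation. Suppose the random winner $a$ always satisfies $\mathbb E_a\,F(d(\cdot,a)/D)\le F(d(\cdot,o))$ for every symmetric, convex, nondecreasing $F$ with $F(0)=0$. Take $F(y)=\max\{0,\phi_\alpha(y)-\phi_\alpha(d(\cdot,o))\}$. It follows that every alternative in the support has ratio at most $D$. Choosing the first alternative in the support is a deterministic $k$-tournament rule, so $D\ge4-\varepsilon$ whenever $m\ge K_\varepsilon k^2$.

## 4 Upper bounds on the fairness ratio

### 4.1 Comparisons of size $\sqrt{m\log m}$

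We use the following known fact [2]; see also [11]. There is an absolute constant $C$ such that, for all $n\ge1$ and $0<\delta\le\frac13$, some real polynomial of degree at most $C\sqrt{n\log(1/\delta)}$ is within $\delta$ of the AND function at every point of $\{0,1\}^n$.

**Theorem 2.** Let $\varepsilon\in(0,1)$ and $k\ge1+C\sqrt{m\log(6m^2/\varepsilon)}$. Some deterministic $k$-tournament rule on $m$ alternatives has fairness ratio at most $3+\varepsilon$.

*Proof.* Let $\eta=\varepsilon/3$ and $\delta=\eta/(2m^2)$. Let $\mathrm{plu}(c)$ be the fraction of agents who rank $c$ first, and let $\mathrm{plu}(J)=\sum_{c\in J}\mathrm{plu}(c)$. For $c\in J\subsetneq\mathcal C$, let $\mathrm{low}(c,J)$ be the fraction who rank $c$ below every alternative outside $J$.

Each of $\mathrm{plu}(c)$ and $\mathrm{low}(c,J)$ is the expectation of an AND of fewer than $m$ comparisons involving $c$. A monomial of degree at most $k-1$ in these comparisons involves at most $k$ alternatives, so the $k$-marginals determine its expectation. By the fact above, each of these quantities differs by at most $2\delta$ between two instances with the same $k$-marginals.

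Given the $k$-marginals of $\sigma$, the rule takes the lexicographically first instance $\sigma'$ with those marginals. We mark quantities of $\sigma'$ with a prime. Each alternative $c$ starts with credit $\mathrm{plu}'(c)$. The agents of $\sigma'$ act in turn. Each removes a total of $(1-\eta)/N$ credit, always taking it from her lowest-ranked alternative that still has positive credit.

In the end, credit $\eta$ remains. The rule chooses an alternative $a$ with the most remaining credit, which is at least $\eta/m$.

Let $a\in J\subsetneq\mathcal C$. The credit of $a$ was always positive, so an agent counted by $\mathrm{low}'(a,J)$ removed credit only from $J$. Hence
$$(1-\eta)\,\mathrm{low}'(a,J)+\eta/m\ \le\ \mathrm{plu}'(J).$$
Passing from $\sigma'$ to $\sigma$ introduces a total error of at most $2\delta(1+|J|)\le\eta/m$. So $(1-\eta)\,\mathrm{low}(a,J)\le\mathrm{plu}(J)$.

Now fix a consistent metric and an alternative $o$. For $0\le t<x_a$, take $J=\{c:x_c>t\}$, which contains $a$ and not $o$. By Lemma 1,
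$$(1-\eta)\Pr[Z_v>t]\le(1-\eta)\,\mathrm{low}(a,J)\le\mathrm{plu}(J)\le Q(t).$$
For $t\ge x_a$ we have $\Pr[Z_v>t]=0$. Thus $\phi_\alpha(Z)\le\phi_\alpha(Y)/(1-\eta)$ for all $\alpha$. The fairness ratio is at most $1+2/(1-\eta)\le3+\varepsilon$. ∎

### 4.2 The Ladder rule

We now return to pairwise comparisons. Fix $\theta,q\in(0,1)$, and put $\theta_i=\theta q^i$ for $i\ge0$.

**Definition.** A *ladder* for $(a,o)$ is a sequence of pairs of alternatives $(j_i,c_i)_{i\ge0}$ such that, for every $i$,
$$w(j_i,a)\le\theta_i<w(j_i,c_i)\qquad\text{and}\qquad w(o,c_i)\le\theta_{i+1}.\tag{5}$$
These alternatives need not be distinct. We say that $a$ *answers* $o$ if $w(o,a)\le\theta$ or there is a ladder for $(a,o)$. The rule $\mathrm{Ladder}(\theta,q)$ chooses the first alternative that answers every alternative.

Condition (5) is the same for all $i$ with $\theta_i<1/N$. So for fixed rational parameters, only $O(\log N)$ values of $i$ need to be checked, and the rule runs in polynomial time. The next lemma shows that it is well defined.

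**Lemma 6.** In every instance, some alternative answers every alternative.

*Proof.* Suppose not. Every alternative answers itself, so there is a cycle $a_0,a_1,\dots,a_n,a_0$ with $n\geq1$ in which no alternative answers the next. Since $a_n$ does not answer $a_0$, we have $w(a_0,a_n)>\theta_0$.

Set $p_0=0$ and $n_{-1}=n$. Given $p_i<n_{i-1}$ with $w(a_{p_i},a_{n_{i-1}})>\theta_i$, define two indices.

- Let $n_i$ be the first index after $p_i$ with $w(a_{p_i},a_{n_i})>\theta_i$.
- Let $p_{i+1}$ be the last index before $n_i$ with $w(a_{p_{i+1}},a_{n_i})>\theta_{i+1}$.

Both exist, and $p_i\le p_{i+1}<n_i\le n_{i-1}$. The sets $\{p_i,\dots,n_i-1\}$ are nonempty and nested, so some index $b$ lies in all of them.

Take $j_i=a_{p_i}$ and $c_i=a_{n_i}$. Since $p_i\le b<n_i$, the choice of $n_i$ gives $w(j_i,a_b)\le\theta_i<w(j_i,c_i)$. Since $p_{i+1}<b+1\le n_i$, the choice of $p_{i+1}$ gives $w(a_{b+1},c_i)\le\theta_{i+1}$. This is a ladder for $(a_b,a_{b+1})$, a contradiction. ∎

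A ladder controls minorities of every size.

**Lemma 7.** Suppose there is a ladder for $(a,o)$. For every consistent metric and every $t\ge x_{j_0}$,
$$\Pr[Z_v>t]\le\min\Big\{\theta,\ \frac{Q(t)}{q(1-q)}\Big\}.$$

*Proof.* If $x_{j_i}\le t$, then Lemma 1 gives $\Pr[Z_v>t]\le w(j_i,a)\le\theta_i$. This applies to $i=0$. If it applies to all $i$, the probability is zero.

Otherwise let $i\ge1$ be the first index with $x_{j_i}>t$, so that $\Pr[Z_v>t]\le\theta_{i-1}$. By Lemma 1, (1) and (5),
$$Q(t)\ge w(j_i,o)\ge w(j_i,c_i)-w(o,c_i)>\theta_i-\theta_{i+1}=q(1-q)\,\theta_{i-1}.\qquad∎$$

### 4.3 Bounding the fairness ratio of the Ladder rule

**Theorem 3.** $\mathrm{Ladder}(\frac35,\frac14)$ has fairness ratio at most $83/19$.

*Proof.* Let $a$ be the winner. Fix a consistent metric and an alternative $o$, and put $X=x_a$ and $\lambda=32/19$. By Lemma 1, it suffices to show that $\phi_\alpha(Z)\le\lambda\phi_\alpha(Y)$ for all $\alpha\in(0,1]$. Note that $Z\le X$.

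Suppose first that $w(o,a)\le\frac35$. Then at least $\frac25$ of the agents have $Z_v=0$ and $Y_v\ge X$. So $\phi_\alpha(Z)\le X\min\{\alpha,\frac35\}\le\frac32\phi_\alpha(Y)$, as required.

From now on there is a ladder for $(a,o)$. Write $j=j_0$ and $c=c_0$, and set
$$\xi=\min\{x_j,X\},\qquad g=X-\xi,\qquad h=\min\{\xi,g\}.$$
Then $X-h=\max\{\xi,g\}$. By (5), the events
$$A=\{a\succeq_v j\},\qquad B=\{j\succ_v c\},\qquad E=\{c\succeq_v o\}$$
have probabilities at least $\frac25$, $\frac35$ and $\frac{17}{20}$. In particular, $\Pr[B\cap E]\ge\frac9{20}$. Lemma 1 gives
$$Y\ge g\text{ on }A,\qquad Y\ge\xi\text{ on }B\cap E,\qquad Y\ge X\text{ on }A\cap B\cap E.\tag{6}$$

Let $\bar\alpha=\min\{\alpha,\frac35\}$ and $r=3\bar\alpha/16$. Define $Q^*(t)=Q(t)$ for $t<\xi$, and $Q^*(t)=\max\{Q(t),r\}$ for $\xi\le t<X$.

For $\xi\le t<X$, Lemma 7 gives $\Pr[Z_v>t]\le\min\{\frac35,\frac{16}3Q(t)\}$. Consequently,
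$$\min\{\alpha,\Pr[Z_v>t]\}-\lambda\min\{\alpha,Q(t)\}\ \le\ \bar\alpha-\lambda\min\{\alpha,Q^*(t)\}.$$
This is clear if $Q(t)\ge r$. If $Q(t)<r$, the left side is at most $(\frac{16}3-\lambda)Q(t)\le\bar\alpha-\lambda r$, which is the right side.

For $t<\xi$ we simply bound $\min\{\alpha,\Pr[Z_v>t]\}$ by $\alpha$. It therefore suffices to prove
$$\alpha\xi+\bar\alpha g\ \le\ \lambda\int_0^X\min\{\alpha,Q^*(t)\}\,dt.\tag{7}$$

*Case (A): $\alpha\le\frac35$.* The left side of (7) is $\alpha X$. For $h\le t<X-h$, (6) gives $Q(t)\ge\frac25$, so the integrand is at least $\frac23\alpha\ge\alpha/\lambda$.

Pair each $t\in[0,h)$ with $t'=t+X-h\ge\xi$. We claim that the two integrands sum to at least $\frac{19}{16}\alpha=2\alpha/\lambda$. If $Q(t)\ge\alpha$, they sum to at least $\alpha+r=\frac{19}{16}\alpha$. Otherwise $Q(t')\le Q(t)<\alpha$, and by (6) they sum to at least
$$Q(t)+Q(t')\ge\Pr[A\cup(B\cap E)]+\Pr[A\cap B\cap E]\ge\tfrac25+\tfrac9{20}>\tfrac{19}{16}\alpha.$$
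Integrating gives (7).

*Case (B): $\alpha=1$.* Here $r=\frac9{80}$. Let
$$p=\min\{x_c,\xi\},\qquad e=\min\{g,p\}\le h,\qquad Y^0=p\,\mathbf 1_E+(\xi-p)\,\mathbf 1_B\le\xi.$$

We have $Y\ge Y^0$. Indeed, Lemma 1 gives $Y\ge p$ on $E$, $Y\ge\xi-p$ on $B$, and $Y\ge\xi$ on $B\cap E$.

On $A\cap B$ we even have $Y\ge Y^0+g$. Inside $E$, this is (6). Outside $E$, it says that $Y\ge X-p$. This follows from $a\succ_v c$ if $p=x_c$, and from (6) if $p=\xi$.

Let $\omega=1-e/h$, with $\omega=1$ if $h=0$. Let $G$ be the continuous function with $G(0)=0$ that has slope 1 on $[0,X-h]$, slope $\omega$ on $[X-h,X]$, and slope 0 afterwards. On $[X-h,X)$ we have $Q^*\ge\omega Q+(1-\omega)r$. Hence
$$\int_0^XQ^*(t)\,dt\ \ge\ \mathbb E\,G(Y)+re.$$

The function $G$ is nondecreasing. It satisfies $G(y)=y$ for $y\le\max\{\xi,g\}$, and $G(y)\ge y-e$ for $y\le X$. This gives three bounds.

- Outside $A$, $G(Y)\ge Y^0$.
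- On $A\cap B$, $G(Y)\ge G(Y^0+g)\ge Y^0+g-e$.
- On $A\setminus B$, we have $Y^0\le p$, so $G(Y)\ge\max\{Y^0,g\}\ge Y^0+g-e$.

Taking expectations, and then using $e\le p$ and $e\le g$, we get
$$\begin{aligned}\int_0^XQ^*(t)\,dt&\ \ge\ \tfrac{17}{20}p+\tfrac35(\xi-p)+\tfrac25(g-e)+\tfrac9{80}e\\&\ =\ \tfrac35\xi+\tfrac25g+\tfrac14(p-e)-\tfrac3{80}e\ \ge\ \tfrac35\xi+\tfrac{29}{80}g.\end{aligned}$$
Multiplying by $\lambda$ gives $\frac{96}{95}\xi+\frac{58}{95}g\ge\xi+\frac35g$, which is (7).

*Case (C): $\frac35<\alpha<1$.* For $\alpha\in[\frac35,1]$, neither $\bar\alpha$ nor $Q^*$ depends on $\alpha$. On this range the left side of (7) is affine in $\alpha$ and the right side is concave. So (7) follows from its two endpoint cases. ∎

## 5 Tail guarantees

Recall that $f$ has a $(\beta,\gamma)$ tail guarantee if
$$\Pr[d(v,f(\sigma))>\beta t]\ \le\ \gamma\Pr[d(v,o)>t]$$
for all instances, consistent metrics, alternatives $o$ and $t\ge0$. This bounds all upper percentiles of the cost simultaneously, allowing a factor $\gamma$ in the number of agents left out. Since $d(v,a)\le d(v,o)+Z_v$, we have
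$$\Pr[d(v,a)>3t]\le Q(2t)+\Pr[Z_v>2t],\qquad Q(2t)=\Pr[d(v,o)>t].\tag{8}$$

With full rankings, $(3,2)$ follows from known results. By [6, 13], there are an alternative $a$ and a permutation $\pi$ of the agents such that each $v$ weakly prefers $a$ to the first choice of $\pi(v)$. Lemma 1 gives $Z_v\le Y_{\pi(v)}$, and (8) applies.

**Theorem 4.** Fix $k\ge2$. There is a deterministic $k$-tournament rule with a $(\beta,\gamma)$ tail guarantee for all numbers of agents and alternatives if and only if
$$\beta\ge3,\qquad\gamma\ge2,\qquad\max\{\beta,\gamma\}\ge5.$$
The pair $(3,5)$ is achieved by $\mathrm{Ladder}(\frac12,\frac12)$, and $(5,2)$ by Copeland.

*Proof.* *Necessity.* Take two agents with opposite rankings of two alternatives. Let $a$ be the winner and $o$ the loser, and place $o$ at 0 and $a$ at 2 on the line. Put the agent who prefers $a$ at 1. If the other agent is at $-1$, then $t=1$ shows that $\beta\ge3$. If she is at 0, then $t=0$ shows that $\gamma\ge2$.

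Now suppose that $\beta<5$ and $\gamma<5$. Choose $\varepsilon\in(0,1)$ with $\varepsilon<5-\gamma$. Take the instance from Lemma 5 and the metric from Lemma 2 with $z=5$. Exactly $|R|$ agents pay more than 1 for $o$. At least $|L|+|R|>\gamma|R|$ agents pay $5>\beta$ for the winner. So the guarantee fails at $t=1$.

*The pair $(3,5)$.* Let $a$ be the winner of $\mathrm{Ladder}(\frac12,\frac12)$. We may assume that $Q(2t)<\frac15$. By (8), it suffices to show that $\Pr[Z_v>2t]\le4Q(2t)$.

If $w(o,a)\le\frac12$, then at least half of the agents have $Y_v\ge x_a$. So $x_a\le2t$, and $Z\le2t$ everywhere.

Otherwise there is a ladder for $(a,o)$. By (1) and (5), $w(j_0,o)>\frac14$, so more than a quarter of the agents have $Y_v\ge x_{j_0}$. Hence $x_{j_0}\le2t$, and Lemma 7 gives the required bound.

*The pair $(5,2)$.* Let $a$ be the Copeland winner. We may assume that $Q(2t)<\frac12$. As used in [1, 8], there is an alternative $j$, possibly equal to $o$, with $\Pr[a\succeq_v j]\ge\frac12$ and $\Pr[j\succeq_v o]\ge\frac12$.

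Each of these two events contains an agent with $Y_v\le2t$. Lemma 1 then gives $x_a\le x_j+2t\le4t$. So every agent with $d(v,o)\le t$ has $d(v,a)\le5t$.

Every other pair in the stated region is weaker than one of these two. ∎

## 6 Conclusions

With full rankings, deterministic rules achieve the same optimal ratio for fairness as for total cost. This equality fails when a rule sees only aggregate comparisons of small sets. Comparisons of constant size bring the distortion close to 3, while the fairness ratio stays at least $4-\varepsilon$ until their size reaches order $\sqrt m$. Below that size, the pairwise Ladder rule is already close to the best possible.

Two gaps remain. We have placed the optimal fairness ratio of deterministic weighted-tournament rules in $[4,83/19]$, but have not determined it. We also do not know whether the factor $\sqrt{\log m}$ in Theorem 2 is necessary.
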